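# Beyond Shrinkage: Uninformative Synthetic Data as a Smoothness Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data is usually valued for its closeness to real data. We ask how much it can help when it carries no information about the target. For least squares over Lipschitz functions, we show that it can change the rate of convergence. In one dimension, appending about $N^{3/5}$ fixed points to $N$ real observations lowers the worst-case error on twice differentiable targets from $N^{-2/3}$ to the minimax rate $N^{-4/5}$. For synthetic data without covariate shift, we determine the best attainable error at every mixing weight and every Wasserstein budget $w\ge3$, up to constants in dimension one and logarithms in dimension two. The resulting U-shaped curve can be polynomially deep, but only if the synthetic distribution is polynomially far from the real one. For grid designs, we find the best rate over all synthetic distributions in every dimension, up to one logarithm when $d\ge4$.

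## 1 INTRODUCTION

When real data is scarce, a common remedy is to train on a mixture of real and synthetic samples. Shidani et al. (2025) view the synthetic part of the loss as a regularizer. In kernel regression they model it by a Hilbert norm penalty. For classes of Lipschitz functions they give a bound that is U-shaped in the mixing weight and grows with the Wasserstein distance between the two distributions.

An accurate generator both regularizes and supplies information about the target. The first effect can be isolated by fixing the synthetic distribution before the target is chosen. Jain et al. (2024) found that unrelated data can still help, and explained this by Stein shrinkage. Their scaling law predicts a vanishing relative gain once the real-only error is much smaller than the synthetic-only error. Appendix F reviews other work. This leaves a basic question:

> *How much can synthetic data improve generalization if it knows nothing about the target?*

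We answer it for the mixed-loss minimizer over Lipschitz functions. Rapidly oscillating synthetic labels compete with the real data for the slope that the class allows. This competition creates a penalty on the gradient, although the loss contains no derivatives.

**Contribution.**

- We show that a fixed synthetic distribution can reproduce Laplacian smoothing (Section 2).
- We determine the whole U-shaped curve in dimensions one and two. In dimension one we obtain the optimal number of synthetic samples, and show that unweighted pooling attains the optimal rate (Section 3).
- On a grid, we show that synthetic data can make the estimator minimax optimal for $d\le3$ and cannot for $d\ge5$ (Section 4).

## 2 MOTIVATION: SYNTHETIC DATA AS A KERNEL PENALTY

Let $\mathbb T^d$ be the unit torus. We observe $Y_i=f(X_i)+Z_i$ for $i\le N$, with i.i.d. standard Gaussian $Z_i$ independent of the design. The design is either *random* (i.i.d. uniform) or the regular *grid* with $N=n^d$ points. We write $\|\cdot\|$ for the $L^2(\mathbb T^d)$ norm. Identifying functions with their values on the design, we put $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_N$. Constants depend only on $d$, and $N\ge N_0(d)$ throughout.

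Let $\mathcal H$ be the class of 1-Lipschitz functions $\mathbb T^d\to[-1,1]$. A *synthetic distribution* $p'$ is any law of $(x,y)\in\mathbb T^d\times\mathbb R$ with finite second moment. Our bounds hold for every measurable choice of

$$\hat h\in\arg\min_{h\in\mathcal H}\ (1-\lambda)\|Y-h\|_N^2+\lambda Q(h),\qquad Q(h)=\mathbb E_{p'}(y-h(x))^2. \tag{1}$$

The synthetic-to-real ratio is $\tau=\lambda/(1-\lambda)$. If $p'$ is the empirical law of $M$ points and $\tau=M/N$, then (1) is unweighted least squares on the pooled data. A *generator* $g$ stands for the law with $x$ uniform and $y=g(x)$.

A generator contributes $\|h-g\|^2$, which says nothing about smoothness. Shidani et al. pass from this term to a kernel norm by assuming that the kernel eigenvalues are bounded below. That assumption excludes Sobolev kernels. The Lipschitz constraint offers another route. Any 1-Lipschitz $h$ on $[0,l]$ lies below the tent $\min\{h(0)+t,\ h(l)+l-t\}$, so

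$$\frac1l\int_0^lh-\frac{h(0)+h(l)}2\ \le\ \frac l4-\frac{(h(l)-h(0))^2}{4l}, \tag{2}$$

with equality for the tent. Labels that pull $h$ up inside a segment and down at its ends therefore penalize the squared slope.

On the grid, let $L$ be $n^2$ times the graph Laplacian. Then $\theta^\gamma=(I+\gamma L)^{-1}Y$ minimizes $\|Y-\theta\|_N^2+\gamma\langle\theta,L\theta\rangle_N$.

**Lemma 2.1.** *On the grid, for every $\gamma\in(0,1]$ there is a bounded generator, independent of $Y$, with the following property at $\tau=1/N$. Whenever $\theta^\gamma$ is $\frac13$-Lipschitz and bounded by $\frac12$, we have $\|\hat h-\theta^\gamma\|_N^2\lesssim1/N$.*

The proof is in Appendix C. This generator has very large labels and is aligned with the design. We show next that, for $d\le2$, alignment is unnecessary but large labels are unavoidable.

## 3 GENERALIZATION ERROR

**Assumption 3.1 (Smooth targets).** The target lies in
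$$\mathcal F=\{f\in C^2(\mathbb T^d):\ |f|\le\tfrac14,\ |\nabla f|\le\tfrac14,\ \|\nabla^2f\|_{\rm op}\le1\}.$$

The minimax squared error over $\mathcal F$ has order $N^{-4/(d+4)}$ (Stone, 1982). Let $p_f$ be the law of $(x,f(x)+Z)$ with $x$ uniform.

**Definition 3.1 (Best uninformative mixture).** Put $\mathcal E(\lambda,p')=\sup_{f\in\mathcal F}\mathbb E\|\hat h-f\|^2$. Let $\mathcal P_w$ contain those $p'$ for which $\mathcal W_2(p_f,p')\le w$ for all $f\in\mathcal F$, and whose covariate law is within $\mathcal W_2$-distance $N^{-1/2}$ of uniform. Define
$$\mathcal E^\star(\lambda,w)=\inf_{p'\in\mathcal P_w}\mathcal E(\lambda,p').$$

The same $p'$ must serve every target. The tolerance $N^{-1/2}$ is there to admit finite synthetic datasets.

**Theorem 3.1 (The U-shaped Curve).** *Let the design be random, $d\in\{1,2\}$, $\lambda\in[0,1]$ and $w\ge3$. Set*
$$U=\lambda^2+\big(N^2\kappa^d\big)^{-\frac2{d+4}},\qquad\kappa=\min\big\{1,\ \lambda w+N^{-\frac1{d+2}}\big\}.$$
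*If $d=1$, then $\mathcal E^\star(\lambda,w)\asymp U$. If $d=2$, then $U/\sqrt{\log N}\lesssim\mathcal E^\star(\lambda,w)\lesssim U\log^2N$. The upper bounds are attained, for suitable $A\ge0$ and $\delta>0$, by the stripes*
$$g(x)=A\operatorname{sign}\sin(2\pi x_1/\delta). \tag{3}$$

The term $\lambda^2$ is the bias from shrinkage. The second term falls from the Lipschitz rate $N^{-2/(d+2)}$ to the minimax rate $N^{-4/(d+4)}$ as $\lambda w$ grows.

**Corollary 3.1.1 (Optimal Ratio and Synthetic Sample Size).** *For the random design with $d=1$ and $3\le w\le N^{2/5}$,*
$$\inf_\lambda\mathcal E^\star(\lambda,w)\asymp w^{-1/3}N^{-2/3},$$
*and this order is attained at $\lambda^\star=w^{-1/6}N^{-1/3}$. If $w\to\infty$, no weight of a different order attains it. It is also attained by unweighted pooling with*
$$M^\star\asymp w^{-1/6}N^{2/3}$$
*equispaced synthetic points whose labels are $\pm w/3$.*

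Proofs are in Appendix D. At $w=N^{2/5}$, one fixed synthetic dataset gives errors of order $N^{-2/3}$, $N^{-4/5}$ and $1$ at $\lambda=0$, $\lambda\asymp\lambda^\star$ and $\lambda=1$. The mixture thus beats both pure strategies by a factor of order at least $N^{2/15}$. For $d=2$ the factor is $N^{1/6}$, up to logarithms.

Conversely, in dimension one, gaining a factor $K$ within $\mathcal P_w$ requires $w\gtrsim K^3$. The best distant uninformative generators therefore outperform all nearby ones. This complements Shidani et al., whose general bound assumes a small distance.

## 4 HIGHER DIMENSIONS

We now remove every restriction on $p'$.

**Theorem 4.1 (Best Rate over All Synthetic Data).** *For the grid design, let $\mathcal E^{\rm opt}=\inf_{\lambda,p'}\mathcal E(\lambda,p')$. Then*
$$\mathcal E^{\rm opt}\asymp N^{-\frac4{d+4}}\quad(d\le3),\qquad N^{-\frac2d}\lesssim\mathcal E^{\rm opt}\lesssim N^{-\frac2d}\log N\quad(d\ge4).$$
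*For $d=3$, training on real data alone has worst-case error $\gtrsim N^{-1/2}$.*

The proof is in Appendix E. The polynomial gain persists at $d=3$, while the minimax rate is out of reach for $d\ge5$. All our lower bounds already hold on trigonometric polynomials of degree one, so further smoothness does not help.

## 5 INSIGHTS FOR PRACTITIONERS

A deep U-shaped validation curve need not mean that a generator has learned anything about the target. Under a hard Lipschitz constraint, it can come entirely from smoothing. A gradient penalty on the real data is therefore a useful control experiment.

The two endpoints of the curve also need not predict its middle. With unlimited synthetic data, the scaling law of Jain et al. reads $\lambda^2\mathcal E_{\rm syn}+(1-\lambda)^{2\beta}\mathcal E_{\rm real}$ for a fixed exponent $\beta$. Its minimum is $(1-o(1))\mathcal E_{\rm real}$ when $\mathcal E_{\rm real}/\mathcal E_{\rm syn}\to0$. Applied to our worst-case errors, it would miss a polynomial gain. Their theorems do not cover this setting.

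## 6 CONCLUSION

On a Lipschitz class, uninformative synthetic data can act as a smoothness penalty. In dimensions one and two, the benefit is governed by the product of the mixing weight and the Wasserstein budget, and the cost by the weight alone. The dependence on the budget for $d\ge3$ remains open.

# Appendices

## A LIMITATIONS

1. We assume a torus, Gaussian noise, squared loss and exact minimization. We report no experiments.
2. Theorem 3.1 excludes substantial covariate shift. Theorem 4.1 allows it.
3. Logarithmic gaps remain in Theorem 3.1 for $d=2$ and in Theorem 4.1 for $d\ge4$.
4. For $d\ge3$, our upper bounds require the grid. For $d\ge4$, we do not determine whether mixing beats real-only training.

## B PRELIMINARY LEMMATA

In this appendix, $u$ is a 2-Lipschitz function with $|u|\le2$ that may depend on the data. Put $\ell=(\log N/N)^{1/d}$.

**Lemma B.1.** *For both designs, $\mathbb E\|u\|^2+\ell^2\asymp\mathbb E\|u\|_N^2+\ell^2$. On the grid, for $0<t\le1$,*
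$$\|u\|\le\|u\|_N+\sqrt d/n,\qquad\|u\|_N\le t^{-d/2}\|u\|+t\sqrt d/n. \tag{4}$$

*Proof.* For (4), compare $u(X_i)$ with $u$ on the cube of side $1/n$, respectively $t/n$, centered at $X_i$. This also gives the first claim on the grid.

For the random design, partition the torus into equal cubes of side about $C\ell$, with $C$ large. By Chernoff's bound, with probability at least $1-N^{-2}$ every cube holds between half and twice its expected count. On each cube, $u$ varies by $O(\ell)$. ∎

**Lemma B.2.** *Let $d\le3$ and $\mathbb E\|u\|^2\le e^2$, where $1/N\le e\le2$. Then $\mathbb E|\langle Z,u\rangle_N|\lesssim\Omega(e)$, where $\Omega(e)$ equals $\sqrt{e/N}$, $\sqrt{\log N/N}$ and $N^{-1/3}$ for $d=1,2,3$.*

*Proof.* Let $r=1/N$ for $d\le2$ and $r=N^{-1/3}$ for $d=3$. Let $K_r$ be the periodized Gaussian density with covariance $r^2I$. For $0<\beta\le4$, set
$$\varphi=(1-\beta\Delta)^{-1}\frac1N\sum_iZ_iK_r(\cdot-X_i).$$
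Since $|u-K_r*u|\lesssim r$,
$$\langle Z,u\rangle_N=\int(\varphi u+\beta\nabla\varphi\cdot\nabla u)+R,\qquad\mathbb E|R|\lesssim r. \tag{5}$$
By Parseval's identity,
$$T(\beta):=\mathbb E\big(\|\varphi\|^2+\beta\|\nabla\varphi\|^2\big)=\frac1N\sum_{k\in\mathbb Z^d}\frac{\exp(-4\pi^2r^2|k|^2)}{1+4\pi^2\beta|k|^2}.$$
This is at most a constant times $1/(N\sqrt\beta)$, $\log N/(N\beta)$ and $N^{-2/3}/\beta$ for $d=1,2,3$. The integral in (5) has expected absolute value at most $\sqrt{T(\beta)(e^2+4\beta)}$. Take $\beta=e^2$. ∎

## C PROOF OF LEMMA 2.1

Define a signed measure $\mu$ by summing over the $dN$ grid edges:
$$\mu(h)=\frac1N\sum_{[v,v']}\Big(n\int_{[v,v']}h-\frac{h(v)+h(v')}2\Big).$$
Its total variation is at most $2d$. By (2), every $h\in\mathcal H$ satisfies
$$-4n\mu(h)\ge\langle h,Lh\rangle_N-d. \tag{6}$$

Suppose $\theta=\theta^\gamma$ meets the hypotheses. Its McShane extension $h_\theta(x)=\min_v(\theta_v+|x-v|)$ lies in $\mathcal H$ and agrees with $\theta$ on the grid. Let $x\in[v,v']$ with $t=|x-v|\le1/(2n)$. Any third grid point $v''$ has $|x-v''|\ge2t$, so
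$$\theta_{v''}+|x-v''|\ge\theta_v-\tfrac13(|x-v''|+t)+|x-v''|\ge\theta_v+t.$$
Hence $h_\theta$ is the tent on every edge and attains equality in (6).

Put $F(h)=\|Y-h\|_N^2-4n\gamma\mu(h)$. By (6) and strong convexity of the criterion defining $\theta^\gamma$,
$$F(h)-F(h_\theta)\ge\|h-\theta^\gamma\|_N^2\qquad(h\in\mathcal H).$$
Let $\tilde\mu$ be the density obtained by convolving $\mu$ with the uniform law on a ball of radius $N^{-2}$. Take $g=2n\gamma\tilde\mu/\tau$. Up to an additive constant, $\|Y-h\|_N^2+\tau Q(h)$ differs from $F(h)$ by at most $\tau+8dn\gamma N^{-2}\lesssim1/N$ on $\mathcal H$. Thus $F(\hat h)-F(h_\theta)\lesssim1/N$. ∎

## D TECHNICAL PROOFS FOR THE U-SHAPED CURVE

### D.1 Upper Bound for Stripes

Let $d\le2$ and take $g$ from (3), with $1/\delta$ a sufficiently large integer. Let $s=s(x_1)$ be the $\delta$-periodic triangle wave with $s(0)=1$ and $s(\delta/2)=-1$. With $\gamma=\tau A\delta/4$ we have $\tau g=-\gamma s'$. Hence, for Lipschitz $u$,
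$$\tau\int gu=\gamma\int s\,\partial_1u. \tag{7}$$

**Lemma D.1.** *For each $f\in\mathcal F$ there are $h_0\in\mathcal H$ with $\|h_0-f\|_\infty\lesssim\delta$, and a weight $\omega\ge0$, such that:*

*(a) on each segment of length $\delta$ in direction $x_1$, the set $\{\omega<t\}$ has length at most $3t\delta$, for all $t>0$;*

*(b) for all $h\in\mathcal H$ and $u=h-h_0$,*
$$\int s\,\partial_1u\le-\frac12\int\omega|\nabla u|^d+C(\|u\|+\delta).$$

*Proof.* When $d=1$, read $\partial_2f$ as $0$ and omit second coordinates. Set
$$\eta=\sqrt{1-(\partial_2f)^2},\quad\xi=\frac{\partial_1f}\eta,\quad\omega=\frac{|s+\xi|}\eta,\quad\nu=\big(\eta\operatorname{sign}(s+\xi),\ \partial_2f\big).$$
The functions $\eta$ and $\xi$ are $O(1)$-Lipschitz, $|\xi|<\frac12$, and $\omega\lesssim1$. A segment as in (a) splits into at most three pieces, on each of which $s+\xi$ is monotone with slope at least $2/\delta$ in absolute value. This proves (a), and shows that $|\nu|=1$ almost everywhere.

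For $|z|<1$ put
$$\chi(t,z)=\int_0^t\big(\operatorname{sign}(s(r)+z)-z\big)\,dr.$$
The values of $s$ over a period are uniformly distributed on $[-1,1]$. So $\chi$ is $\delta$-periodic in $t$, bounded by $2\delta$, and $2\delta$-Lipschitz in $z$. It follows that $h_1=f+\eta\,\chi(x_1,\xi(x))$ is Lipschitz, with $\nabla h_1=\nu+O(\delta)$ almost everywhere. For a large constant $C$, the function $h_0=(1-C\delta)h_1$ lies in $\mathcal H$. It satisfies $h_0=f+O(\delta)$ and $\nabla h_0=\nu+O(\delta)$.

The field $\omega\nu-(s,0)=(\xi,\ |s+\xi|\,\partial_2f/\eta)$ is Lipschitz. Its divergence is $O(1)$, because $s$ does not depend on $x_2$. Integrating by parts,
$$\int s\,\partial_1u\le\int\omega\,\nu\cdot\nabla u+C\|u\|\le\int\omega\,\nu\cdot(\nabla h-\nu)+C(\|u\|+\delta).$$
Since $|\nabla h|\le1=|\nu|$, we have $\nu\cdot(\nabla h-\nu)\le-\frac12|\nabla h-\nu|^2$. When $d=1$, we also have $\nu(h'-\nu)=-|h'-\nu|$. Substituting $\nabla h-\nu=\nabla u+O(\delta)$ gives (b). ∎

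**Lemma D.2.** *For the random design, if $\tau\le1$ and $\delta^2\lesssim\gamma\lesssim\delta$, then the stripes satisfy*
$$\mathcal E\lesssim\tau^2+\delta^2+v^2,\qquad v^2=\frac{(\log N)^{2d-2}}{N\gamma^{d/2}}.$$

*Proof.* Let $u=\hat h-h_0$. Comparing the objective at $\hat h$ and $h_0$ gives
$$\|\hat h-f\|_N^2\le\|h_0-f\|_N^2+2\langle Z,u\rangle_N+2\tau\|u\|+2\tau\int gu. \tag{8}$$
Put $e^2=\mathbb E\|u\|^2$ and $B^2=\gamma\,\mathbb E\int\omega|\nabla u|^d$. Use (7), Lemma D.1, Lemma B.1 and $\ell\lesssim v$ to obtain
$$e^2+B^2\lesssim\mathbb E|\langle Z,u\rangle_N|+(\tau+\delta)e+\delta^2+v^2. \tag{9}$$
By Young's inequality, it suffices to prove $\mathbb E|\langle Z,u\rangle_N|\lesssim v(e+B)+v^2$.

*Case $d=2$.* Apply (5) with $\beta=\gamma$. The field $\varphi$ is stationary, so $\gamma\,\mathbb E|\nabla\varphi(x)|^2\le T(\gamma)$ at every $x$. The weight $\omega$ is deterministic, and Lemma D.1(a) gives $\int(\omega+1/N)^{-1}\lesssim\log N$. Cauchy–Schwarz with weight $\omega+1/N$ yields
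$$\mathbb E|\langle Z,u\rangle_N|\lesssim e\sqrt{T(\gamma)}+\sqrt{T(\gamma)\log N}\,\sqrt{B^2+4\gamma/N}+1/N.$$
This suffices, since $T(\gamma)\log N\lesssim v^2$.

*Case $d=1$.* Let $a_I$ be the mean of $|u'|$ over a period $I$. By Lemma D.1(a) and $|u'|\le2$, we have $\int_I\omega|u'|\ge t\delta(a_I-6t)$. Taking $t=a_I/12$ gives
$$\gamma\,\mathbb E\sum_I\delta a_I^2\le24B^2. \tag{10}$$
Group consecutive periods into intervals $\Lambda$ of length $\asymp\sqrt\gamma$. Order the design points in $\Lambda$ from left to right, and let $M_\Lambda$ be the largest absolute partial sum of their $Z_i$. Doob's inequality, conditionally on the design, gives $\mathbb E\sum_\Lambda M_\Lambda^2\le4N$. Summation by parts gives
$$\Big|\sum_{X_i\in\Lambda}Z_iu(X_i)\Big|\le M_\Lambda\Big(\frac1{|\Lambda|}\int_\Lambda|u|+2\int_\Lambda|u'|\Big)\lesssim\frac{M_\Lambda}{\gamma^{1/4}}\Big(\int_\Lambda u^2+\gamma\sum_{I\subset\Lambda}\delta a_I^2\Big)^{1/2}.$$
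Sum over $\Lambda$ and divide by $N$. Cauchy–Schwarz and (10) give $\mathbb E|\langle Z,u\rangle_N|\lesssim v(e+B)$. ∎

### D.2 Lower Bounds for Arbitrary Synthetic Data

Fix any $d$, either design, and any $(\lambda,p')$. Let $\phi_0=1$, $\phi_j=\cos2\pi x_j$ and $\phi_{d+j}=\sin2\pi x_j$ for $1\le j\le d$. With $\alpha=1/(100d)$, the functions $f_a=\sum_ma_m\phi_m$ lie in $\mathcal F$ for all $a\in[-\alpha,\alpha]^{2d+1}$. Define
$$\epsilon^2=\sup_a\mathbb E\big(\|\hat h-f_a\|^2+\|\hat h-f_a\|_N^2\big).$$
In proving lower bounds on $\epsilon$, we may assume that it is below a small constant. We do so in Lemmas D.3, D.4 and E.1. We also use the fact that a 2-Lipschitz function with small $L^2$ norm has small supremum norm.

The first-order condition for (1) is
$$(1-\lambda)\langle Y-\hat h,h-\hat h\rangle_N+\lambda\,\mathbb E_{p'}(y-\hat h)(h-\hat h)\le0\qquad(h\in\mathcal H). \tag{11}$$

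**Lemma D.3.** *We have $\lambda\lesssim\epsilon$, and hence $\tau\le2\lambda$. The fitted vector $\theta(Y)=(\hat h(X_i))_i$ is unique and 1-Lipschitz in $Y$. Each of its coordinates is nondecreasing in each $Y_k$.*

*Proof.* Let $h,\tilde h$ be minimizers for responses $Y,\tilde Y$. Let $D$ be either $h-\tilde h$ or $(h-\tilde h)_+$. Then $h-D$ and $\tilde h+D$ lie in $\mathcal H$. Testing (11) with them and adding gives
$$(1-\lambda)\|D\|_N^2+\lambda\,\mathbb E_{p'}D^2\le(1-\lambda)\langle Y-\tilde Y,D\rangle_N. \tag{12}$$

Take $Y=\alpha+Z$, $\tilde Y=-\alpha+Z$ and $D=h-\tilde h$. For some outcome, both $\|D-2\alpha\|$ and $\|D-2\alpha\|_N$ are at most $2\epsilon$. Then $D\ge\alpha$ everywhere, and (12) gives $\lambda\alpha^2\le|\langle2\alpha-D,D\rangle_N|\le4\epsilon$.

In particular $\lambda<1$. For general $Y,\tilde Y$, the first choice of $D$ in (12) gives uniqueness and the Lipschitz bound. The second shows that $Y\le\tilde Y$ implies $\theta(Y)\le\theta(\tilde Y)$. ∎

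Let $J=J(X,a)$ be the Jacobian of $\theta$ at $f_a+Z$, averaged over $Z$. By Lemma D.3, its entries are nonnegative. Draw $a$ from a fixed smooth density $\rho$ supported inside the cube, and let $\bar{\mathbb E}$ denote expectation over $a$ and $X$. Define
$$\Gamma=\bar{\mathbb E}\,\frac1N\sum_{i,k}J_{ik}\sum_{j=1}^d\big(1-\cos2\pi(X_i-X_k)_j\big).$$
This plays the role of a squared bandwidth.

**Lemma D.4.** *The following hold.*

*(a) $\Gamma\lesssim\epsilon$.*

*(b) $N\epsilon^2\Gamma^{d/2}\gtrsim1$.*

*(c) If $d\le3$ and $p'\in\mathcal P_w$ with $w\ge3$, then $\Gamma\lesssim\lambda w\epsilon+\Omega(\epsilon)$.*

*Proof.* Put $b_m=\bar{\mathbb E}\langle\phi_m,(I-J)\phi_m\rangle_N$. The cosine addition formula gives
$$\Gamma=\sum_{j=1}^d(b_j+b_{d+j}-b_0). \tag{13}$$
Writing $\partial_m=\partial/\partial a_m$, we also have
$$b_m=\int\rho(a)\,\partial_m\mathbb E\langle\phi_m,f_a-\hat h\rangle_N\,da. \tag{14}$$

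(a) Integrating (14) by parts gives $|b_m|\le\epsilon\int|\partial_m\rho|\lesssim\epsilon$.

(b) Gaussian integration by parts gives $\mathbb E_Z[Z_k\theta_i]=J_{ik}$. By Bessel's inequality, $\sum_kJ_{ik}^2\le\operatorname{Var}_Z\theta_i$. Hence $\bar{\mathbb E}N^{-1}\sum_{i,k}J_{ik}^2\le\epsilon^2$.

The nonnegative weights $J_{ik}/N$ have expected total mass $1-b_0\ge\frac34$. Since $1-\cos2\pi t\ge8t^2$ for $|t|\le\frac12$, the pairs with $|X_i-X_k|^2>\Gamma$ carry expected mass at most $\frac18$. Cauchy–Schwarz on the remaining pairs gives
$$\frac14\le\epsilon^2\cdot\frac1N\,\mathbb E\,\#\{(i,k):|X_i-X_k|^2\le\Gamma\}\lesssim\epsilon^2(1+N\Gamma^{d/2}).$$
As $\epsilon$ is small, (b) follows. Together, (a) and (b) give
$$\epsilon^2\gtrsim N^{-4/(d+4)}. \tag{15}$$

(c) Define
$$V(a)=\tfrac12\,\mathbb E\min_{h\in\mathcal H}\big(\|f_a+Z-h\|_N^2+\tau Q(h)\big),\qquad G(a)=\tfrac12+\tfrac\tau2Q(f_a)-V(a).$$
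Taking $h=f_a$ shows that $G\ge0$. Put $u=\hat h-f_a$, expand the squares and drop the negative quadratic terms. This gives
$$G(a)\le\mathbb E\langle Z,u\rangle_N+\tau\,Q(f_a)^{1/2}\,\mathbb E\big[(\mathbb E_{p'}u^2)^{1/2}\big].$$
Since $p'\in\mathcal P_w$, we have $Q(f_a)^{1/2}\le w+2$ and $(\mathbb E_{p'}u^2)^{1/2}\le\|u\|+2N^{-1/2}$. Lemma B.2 and (15) now give $0\le G\lesssim\Omega(\epsilon)+\lambda w\epsilon$.

The gradient formula for a Moreau envelope gives $\partial_mV=\mathbb E\langle\phi_m,f_a-\hat h\rangle_N$. Inserting this in (14) and integrating by parts twice,
$$b_m=\int\rho\,\partial_m^2V=\tau\,\mathbb E_{p'}\phi_m^2-\int G\,\partial_m^2\rho.$$
The terms $\tau\,\mathbb E_{p'}\phi_m^2$ cancel in (13), because $\phi_j^2+\phi_{d+j}^2=\phi_0^2$. Thus $\Gamma\lesssim\sup_aG(a)$. ∎

For $d\le3$, we have $\ell^2=o(N^{-4/(d+4)})$, so Lemma B.1 and (15) give $\mathcal E\gtrsim\epsilon^2$. Now insert (c) into (b), treating separately the cases where each of its two terms dominates. With Lemma D.3 and (15), every $p'\in\mathcal P_w$ satisfies
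$$\mathcal E(\lambda,p')\gtrsim\lambda^2+N^{-\frac4{d+4}}+\min\Big\{\big(N^2(\lambda w)^d\big)^{-\frac2{d+4}},\ R_d\Big\}, \tag{16}$$
where $R_1=N^{-2/3}$, $R_2=(N\log N)^{-1/2}$ and $R_3=N^{-1/2}$. At $\lambda=0$ the minimum equals $R_d$.

### D.3 Proof of Theorem 3.1

The lower bounds follow from (16). For the upper bounds, coupling equal covariates shows that a generator with $|g|\le w/3$ lies in $\mathcal P_w$. If $\lambda\ge\frac12$, the bounds are trivial, so assume $\lambda<\frac12$.

Suppose $\lambda w\le N^{-1/(d+2)}$, and take $g=0$. With $u=\hat h-f$, comparison with $f$ gives $\|u\|_N^2\le2\langle Z,u\rangle_N+2\tau\|u\|$. Let $e^2=\mathbb E\|u\|^2$; we may assume $e\ge1/N$. Lemmas B.1 and B.2 give $e^2\lesssim\Omega(e)+\lambda e+\ell^2$. Hence $e^2\lesssim\lambda^2+N^{-2/3}$ for $d=1$, and $e^2\lesssim\lambda^2+\sqrt{\log N/N}$ for $d=2$.

Otherwise $\kappa\le2\lambda w$. Take
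$$A=\frac\kappa{6\tau}\le\frac w3,\qquad\frac1\delta=\Big\lceil(N^2\kappa^d)^{\frac1{d+4}}\Big\rceil.$$
Then $\gamma=\kappa\delta/24$, $\delta\le\kappa\le1$ and $1/(N\gamma^{d/2})\asymp\delta^2$. Lemma D.2 gives $\mathcal E\lesssim\lambda^2+\delta^2(\log N)^{2d-2}$. ∎

### D.4 Proof of Corollary 3.1.1

The first term of $U$ increases in $\lambda$, and the second is nonincreasing. At $\lambda^\star$, both have order $w^{-1/3}N^{-2/3}$. This gives the infimum. If $\lambda/\lambda^\star\to\infty$, the first term has larger order. If $\lambda/\lambda^\star\to0$ and $w\to\infty$, then $\kappa=o(\lambda^\star w)$ and the second term has larger order.

For pooling, take
$$1/\delta=\lceil1/\lambda^\star\rceil,\qquad M=2\lceil N\delta^2\rceil/\delta,\qquad A=w/3,$$
and use the points $(x_j,g(x_j))$ with $x_j=(j-\frac12)/M$. Since $N\delta^2\gtrsim N^{1/5}$, we have $M\asymp N\delta\gtrsim N^{3/5}$. Their empirical law therefore lies in $\mathcal P_w$. Moreover, $\tau=M/N\asymp\delta$, $\gamma\asymp w\delta^2\lesssim\delta$ and $v\asymp\delta$.

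The function $g$ is constant on the open cell of length $1/M$ centered at each $x_j$. Replacing the synthetic integrals by sums thus adds at most
$$\frac{2\tau A}M\int|u'|+\frac{2\tau}M=\frac{2A}N\int|u'|+\frac2N$$
to the right side of (8). By (10), $\mathbb E\int|u'|\lesssim B/\sqrt\gamma$. Also $A/(N\sqrt\gamma)\asymp\sqrt w/(N\delta)\lesssim\delta$, because $w\le N^{2/5}$. The right side of (9) therefore gains only $O(\delta B+\delta^2)$, and the proof of Lemma D.2 gives $\mathcal E\lesssim\delta^2$. ∎

## E PROOF OF THEOREM 4.1

### E.1 Upper Bounds

Use the generator of Lemma 2.1. Take $\gamma=N^{-2/(d+4)}$ for $d\le3$. For $d\ge4$, take $\gamma=K\sqrt{\log N}/n$ with $K$ a large constant.

The operator $S=(I+\gamma L)^{-1}$ is convolution with a probability vector. Hence $Sf$ is $\frac14$-Lipschitz and bounded by $\frac14$, and $\|Sf-f\|_N=\gamma\|SLf\|_N\le d\gamma$.

The eigenvalues of $L$ are $4n^2\sum_j\sin^2(\pi k_j/n)\ge16|k|^2$, indexed by $k\in\mathbb Z^d\cap(-n/2,n/2]^d$. Summing over $k$, the traces $t_m=N^{-1}\operatorname{tr}S^m$ satisfy
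$$t_1\lesssim\begin{cases}\dfrac{\log N}{N\gamma^{d/2}},&d\le2,\\[2mm]\dfrac1{n^2\gamma},&d\ge3,\end{cases}\qquad t_2\lesssim\begin{cases}\dfrac1{N\gamma^{d/2}},&d\le3,\\[2mm]\dfrac{\log N}{n^4\gamma^2},&d\ge4.\end{cases}$$

By translation invariance, each value and each edge slope of $SZ$ is a centered Gaussian with variance at most $t_1/\gamma$. This is $o(1/\log N)$ for $d\le3$ and $O(K^{-2}/\log N)$ for $d\ge4$. So, with probability at least $1-1/N$, all these values and slopes are at most $1/(12\sqrt d)$ in absolute value. On that event, $\theta^\gamma=Sf+SZ$ meets the hypotheses of Lemma 2.1. By (4),
$$\mathcal E\lesssim\gamma^2+t_2+N^{-1}+n^{-2},$$
which gives the stated upper bounds.

### E.2 Lower Bounds

Equation (15) holds for every $p'$ and, with Lemma B.1, settles $d\le3$. The real-only bound for $d=3$ is (16) at $\lambda=0$. For $d\ge4$, apply the next lemma and then (4) with a small constant $t$.

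**Lemma E.1.** *On the grid, $\epsilon\gtrsim1/n$.*

*Proof.* By (11) and convexity of $Q$, we have $\langle Y-\hat h,h-\hat h\rangle_N\le\frac\tau2(Q(h)-Q(\hat h))$. Let $q(a)=\mathbb EQ(\hat h)$ under the target $f_a$. Taking expectations, every random $h\in\mathcal H$ satisfies
$$\mathbb E\langle Z,h\rangle_N\le3\epsilon+\tfrac\tau2\big(\mathbb EQ(h)-q(a)\big). \tag{17}$$
Choose $h$ to be the mean of $\hat h$ under the target $0$. Jensen's inequality then gives $\frac\tau2(q(a)-q(0))\le3\epsilon$ for every $a$.

For $1\le k\le2d$, let $m_k^\pm\in\mathcal H$ be the mean of $\hat h$ under the target $\pm\alpha\phi_k$. Put
$$\bar m=\frac1{4d}\sum_k(m_k^++m_k^-),\qquad\psi_k=\frac{m_k^+-m_k^-}2.$$
Convexity gives $\frac\tau2(Q(\bar m)-q(0))\le3\epsilon$. Also $\|\bar m\|\le\epsilon$, so $|\bar m|\le\frac12$. Apply the identity $|b+c|+|b-c|=2\max(|b|,|c|)$ to the increments of $m_k^\pm$ and average over $k$. This gives
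$$|\bar m(x)-\bar m(x')|+\frac1{2d}\sum_k|\psi_k(x)-\psi_k(x')|\le|x-x'|. \tag{18}$$

Let $\psi=(\psi_1,\dots,\psi_{2d})$, $\psi^0=\alpha(\phi_1,\dots,\phi_{2d})$ and $r=2\alpha/n$. The points $\psi^0(X_i)$ are at least $2r$ apart, so the open balls of radius $r$ around them are disjoint. Define
$$P(x)=\frac1{2d}\sum_i\operatorname{sign}(Z_i)\big(r-|\psi(x)-\psi^0(X_i)|\big)_+.$$
This is a $\frac1{2d}$-Lipschitz function of $\psi(x)$, bounded by $r$. By (18), $\bar m+P\in\mathcal H$.

Since $\psi$ is deterministic, $\mathbb EP(x)=0$ for every $x$. Hence $\mathbb EQ(\bar m+P)\le Q(\bar m)+r^2$. Since $\|\psi_k-\alpha\phi_k\|_N\le\epsilon$,
$$\mathbb E\langle Z,\bar m+P\rangle_N\ge\frac{\sqrt{2/\pi}}{2d}\big(r-\sqrt{2d}\,\epsilon\big).$$
Now (17) at $a=0$ gives $r\lesssim\epsilon+\tau r^2$. By Lemma D.3, $\tau\lesssim\epsilon$, so $r\lesssim\epsilon$. ∎

## F EXPANDED RELATED WORK

**Synthetic Data as a Regularizer.** We take the mixed loss on a Lipschitz class and the Wasserstein parametrization from Shidani et al. (2025). The closest result on unrelated data is that of Jain et al. (2024), whose nonparametric rates come from a separate, explicit penalty. Writing a ridge penalty as pseudo-observations is classical. Gottesman et al. (2019) and Li and Huang (2024) develop regularization by artificial data for tensor methods and likelihood models. Bishop (1995) obtains derivative penalties by perturbing the inputs of real examples, which reuses their labels. Our synthetic data never sees those labels. We know of no earlier sharp relation between the distance of uninformative data and the rate it can deliver.

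**Lipschitz Least Squares.** On the cube, Wang (2026) shows that least squares over Lipschitz targets has worst-case risk $N^{-2/3}$, $\sqrt{\log N/N}$ and $N^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$. Peng (2026) treats the supremum norm. Their examples of suboptimality use increasingly fine waves or a target that saturates the constraint. Our bound (16) holds on a fixed finite-dimensional family of smooth, strictly feasible targets, and allows synthetic data. At $\lambda=0$, our $G$ is Wang's expected gain from fitting noise, whose first derivative gives the bias. We use its averaged second derivatives to bound the bandwidth, and through it the variance.

**Proof Techniques.** The test functions $1,\cos,\sin$ and the saturation of positive linear operators go back to Korovkin (1960). Equation (15) applies that principle to an averaged Jacobian. The variance inequality is of the kind in Cacoullos (1982), and integrating by parts against a prior is the van Trees device. Inequality (12) is the standard comparison argument for variational inequalities. The function $\chi$ is a first-order corrector in the sense of periodic homogenization (Bensoussan et al., 1978), and the extension in Appendix C is due to McShane (1934).
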